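# Adaptive Simulation Using Perfect Control Variates and Coupled Sample Paths

Claude

*Autonomous unpublished manuscript*

**Abstract**

The adaptive control-variate estimators of Henderson and Simon for the cost to absorption of a finite Markov chain converge exponentially, provided that each iteration averages enough replications. A replication contains one path from each of the $d$ transient states, and the number needed depends on how these paths are coupled. With independent paths it is unbounded already for $d=2$. We determine its worst-case value for i.i.d. replications and nonanticipating couplings, meaning couplings that are generated one step at a time. The value is exactly $2d-1$. A coalescing coupling, scheduled by an excessive measure of the chain, converges in mean square on every chain with $2d-1$ replications. On some chain, every nonanticipating coupling diverges with fewer. First-visit sharing of trajectories needs no such measure, and $4d-3$ replications always suffice for it. At least $d$ are necessary in the worst case even if the replications within an iteration are also coupled in a nonanticipating way.

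**Keywords:** Adaptive Monte Carlo, control variates, coupling, coalescing random walks, exponential convergence.

## 1 Introduction

A control variate is perfect if it removes all of the variance of an estimator. For many performance measures of Markov processes, perfect control variates can be found within a parameterized family of martingales [9]. The right parameter is the unknown solution itself, so one alternates between simulating and updating the parameter. Henderson and Simon [10] showed that, for the expected cost to absorption of a finite chain, this procedure can converge exponentially. The idea of correcting an approximation by simulating its residual goes back to Halton [8]. Exponential convergence has also been proved for diffusions [7], for value-function approximation [13] and for adaptive importance sampling [12].

These results require enough averaging in each iteration. The sufficient amounts are expressed through quantities that depend on the process, and that are usually unknown. In [10] the user must either estimate such a constant $\sigma^2$, or watch for divergence and start again. Two questions are raised there: whether rapid convergence is possible without this intervention, and whether a different metric would give a smaller constant. The intervention-free estimators of [10] converge only at polynomial rates.

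One feature of the method is left unspecified in [10]. A replication needs a path from each of the $d$ transient states, but the joint distribution of these paths is arbitrary. It affects neither the mean nor the variance of any component of the estimator, and so it does not enter $\sigma^2$. It does affect the differences between components, and these differences generate the noise in the next iteration. We therefore ask: *if the paths are coupled as well as possible, how much averaging is needed?*

Suppose that each iteration averages $m$ replications and gives weight $w\in[0,1)$ to the previous estimate. The relevant measure of averaging is
$$a=m\,\frac{1+w}{1-w}.$$
We show that $a\ge 2d-1$ is necessary and sufficient for every chain with $d$ transient states to admit a nonanticipating coupling under which the estimator, with i.i.d. replications, converges in mean square. The convergence is then exponential. Thus one may take $2d-1$ replications per iteration, or a single replication and step size $1-w=1/d$, no matter how slowly the chain mixes or is absorbed. Neither number can be improved. The coupling that achieves this uses an excessive measure of the chain. A second coupling needs no such input and works on every chain once $a\ge4d-3$. It gives exponential convergence with no user intervention.

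The couplings themselves are built from familiar ideas. Using the remainder of a trajectory for each state that it visits is the first-visit Monte Carlo method [15]; see also [2]. Coupled chains are used in [4] to estimate differences of solutions to Poisson's equation. Cheikhi and Russo [3] show that the error of temporal-difference estimates of value differences is governed by the time for trajectories to cross, rather than by their length. Our upper bounds use the duality between coalescing walks and the voter model [11], and a form of Foster's theorem [6] for nonreversible chains, for which we borrow an observation from [5]. We know of no earlier result that bounds the averaging for the estimators of [10] in terms of $d$ alone, or that gives a lower bound valid over a class of couplings.

Our results count replications, and a replication can be expensive when absorption is slow. Neither of our couplings simulates more transitions, on average, than independent paths do. We make no comparison with deterministic linear solvers.

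Section 2 recalls the estimator and gives an example. Section 3 attaches to each coupling an exact threshold for convergence. Section 4 proves the upper bounds and Section 5 the lower bounds. Section 6 lists what remains open.

We write $v'$ for the transpose of $v$, $\rho(\cdot)$ for spectral radius, and $1_B$ for the indicator vector of a set $B$.

## 2 An Example

Let $Z$ be a Markov chain on $S=\{0,1,\dots,d\}$ that reaches $0$ almost surely from each state of $D=\{1,\dots,d\}$. Its transition probabilities are $P(x,y)$, and $P$ also denotes the $d\times d$ matrix of those with $x,y\in D$. Put $G=(I-P)^{-1}$, so that $G(x,z)$ is the expected number of visits to $z$ from $x$. A vector $v\in\mathbb R^d$ is regarded as a function on $S$ with $v(0)=0$. Given costs $g\in\mathbb R^d$, we wish to compute the expected cost to absorption, $\mu=Gg$.

A *replication* consists of a path $Z^x$ from each $x\in D$, run until its absorption time $T_x$. The joint distribution of the $d$ paths is the *coupling*. Define a random matrix $M$ and an estimator $\hat X(u)$ by
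$$(Mv)(x)=\sum_{k=0}^{T_x-1}\big[v(Z^x_{k+1})-(Pv)(Z^x_k)\big],\qquad \hat X(u)(x)=\sum_{k=0}^{T_x-1}g(Z_k^x)-(Mu)(x).$$
The entries of $M$ have mean zero and finite variance. Substituting $g=\mu-P\mu$ and telescoping gives $\hat X(u)-\mu=-M(u-\mu)$, so the control variate is perfect at $u=\mu$.

Starting from a deterministic $u_0$, let
$$u_n=wu_{n-1}+\frac{1-w}{m}\sum_{i=1}^m\hat X_{ni}(u_{n-1}),\tag{1}$$
where the replications are i.i.d. unless we say otherwise. The two estimators of [10, Section 4] are the cases $w=0$ and $m=1$. The error $v_n=u_n-\mu$ satisfies
$$v_n=wv_{n-1}-\frac{1-w}{m}\sum_{i=1}^mM_{ni}v_{n-1}.\tag{2}$$

To see what the coupling can do, let $x$ count the free places in a buffer. Take $P(x,x-1)=p<1/2$ and $P(x,\min\{x+1,d\})=1-p$. If the paths are independent, mean-square convergence from every $u_0$ requires
$$a>\Big(\frac{1-p}{p}\Big)^{d-1}-p.\tag{3}$$
For $p=1/3$, $d=30$ and $w=0$, this is more than $5\times10^8$ replications per iteration.

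Suppose instead that we simulate a single trajectory from $d$, and let $Z^x$ be the part that follows its first visit to $x$. Every component of $\hat X(u)$ has the same distribution as before. Yet (1) now converges exponentially with $m=1$ and $w=0$. Both claims are verified in the next section.

## 3 Structuring the Problem

For a quadratic form $q$ on $\mathbb R^d$, define the quadratic form $\mathcal Tq$ by
$$(\mathcal Tq)(v)=E\,q(Mv).$$
Inequalities between forms are meant pointwise. Put $\psi(s)=w^2+(1-w)^2s/m$, and observe that $\psi(s)<1$ if and only if $s<a$.

**Definition 1** *The* threshold *$\theta$ of a coupling is the spectral radius of the linear map $\mathcal T$.*

We use the Perron–Frobenius theorem for cones [1, Chapter 1]. It states that if a linear map preserves a closed, pointed, convex cone with nonempty interior, then its spectral radius is an eigenvalue with an eigenvector in the cone.

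**Proposition 1** *If $a>\theta$, then $E\|v_n\|^2\to0$ exponentially for every $u_0$. If $a\le\theta$, then for some $u_0$ it does not tend to $0$. If $\mathcal Tq\le sq$ for a positive definite $q$, then $\theta\le s$ and*
$$Eq(v_n)\le\psi(s)^nq(v_0).$$

**Proof:** Since $EM=0$, equation (2) gives
$$Eq(v_n)=w^2Eq(v_{n-1})+\frac{(1-w)^2}{m}E(\mathcal Tq)(v_{n-1}).\tag{4}$$
The map $\mathcal T$ preserves the cone of positive semidefinite forms, so $\mathcal Tq_0=\theta q_0$ for some nonzero $q_0$ in this cone. Hence the linear recursion (4) has spectral radius $\psi(\theta)$, and $Eq_0(v_n)=\psi(\theta)^nq_0(v_0)$. This proves the first two claims.

For the third, choose $C$ with $q_0\le Cq$. Then $\theta^nq_0\le Cs^nq$ for all $n$, so $\theta\le s$. The last bound follows from (4). ■

**Definition 2** *A coupling is* nonanticipating *if it can be generated as follows. One particle starts at each $x\in D$, and its position $W_t^x$ is adapted to a filtration $(\mathcal G_t)$. While particles remain in $D$, a nonempty $\mathcal G_t$-measurable set $B_t$ of them is selected at step $t$, and the others wait. Given $\mathcal G_t$, each $W^x_{t+1}$ with $x\in B_t$ has distribution $P(W_t^x,\cdot)$; their joint distribution is unrestricted. The path $Z^x$ records the transitions of particle $x$.*

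*The coupling is a* sharing scheme *if the particles in $B_t$ are always at a single state $z_t$ and all receive the same next state.*

Independent paths form a sharing scheme in which each $B_t$ is a singleton. Common or antithetic random numbers applied step by step, and one-step maximal couplings, are nonanticipating.

Under any nonanticipating coupling, particle $x$ is selected at $z$ an expected $G(x,z)$ times. In particular, the number of steps has finite mean. Moreover $Mv=\sum_t\Delta_t$, where
$$\Delta_t(x)=1(x\in B_t)\big[v(W^x_{t+1})-(Pv)(W_t^x)\big].$$
The $\Delta_t$ are bounded martingale differences, so
$$(\mathcal Tq)(v)=E\sum_tq(\Delta_t).\tag{5}$$

For $x\in D$, define
$$\Gamma_x(v)=\sum_{y\in S}P(x,y)\big(v(y)-(Pv)(x)\big)^2,\qquad \mathcal D_x(v)=\sum_{y\in S}P(x,y)\big(v(y)-v(x)\big)^2,$$
and note that
$$\mathcal D_x(v)=\Gamma_x(v)+\big((I-P)v\big)(x)^2.\tag{6}$$
In a sharing scheme, $\Delta_t$ is a scalar multiple of $1_{B_t}$, and the scalar has conditional variance $\Gamma_{z_t}(v)$. Thus (5) becomes
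$$\mathcal Tq=\sum_{z\in D}V_z(q)\,\Gamma_z,\qquad\text{where }V_z(q)=E\sum_t1(z_t=z)\,q(1_{B_t}).\tag{7}$$

**Proposition 2** *The threshold of a sharing scheme is $\rho(K)$, where*
$$K(x,z)=E\sum_t1(z_t=z)\,P(x,B_t)\big(1-P(x,B_t)\big).$$
*It is at most the threshold $\theta_{\rm ind}$ of independent paths. If $r=\rho(P)$ and $\bar p$ is the largest entry of $P$, then*
$$(1-\bar p)\,\frac r{1-r}\le\theta_{\rm ind}\le\frac r{1-r}.$$

**Proof:** Equation (7) factors $\mathcal T$ through $\mathbb R^d$. Composing the two factors in the opposite order gives the matrix with entries $V_z(\Gamma_x)=K(x,z)$, and does not change the spectral radius.

The function $p(1-p)$ is subadditive, so
$$K(x,z)\le\sum_{y\in D}P(x,y)\big(1-P(x,y)\big)G(y,z),$$
with equality for independent paths. The matrix on the right lies entrywise between $(1-\bar p)PG$ and $PG$, and $\rho(PG)=r/(1-r)$. ■

If all four entries of a $2\times2$ matrix $P$ equal $r/2$, then $\theta_{\rm ind}\to\infty$ as $r\to1$. So no amount of averaging suffices for all chains when the paths are independent.

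**Remark 1** If $q$ is a weighted sum of squares of the coordinates, then $\mathcal Tq$ is the same for every coupling. By Proposition 1, no constant $\sigma^2$ obtained by reweighting the states can be smaller than $\theta_{\rm ind}$. A metric that detects the coupling must involve more than one coordinate at a time.

We return to the buffer of Section 2. Counting crossings of each edge gives $pG(d,1)=1$ and $pG(d,x+1)=1+(1-p)G(d,x)$. Since $1/(1-r)=\rho(G)\ge G(d,d)$, Proposition 2 yields $\theta_{\rm ind}\ge pG(d,d)-p$, and (3) follows.

For the single trajectory, $B_t=\{k,\dots,d\}$, where $k\le z_t$ is the lowest state visited so far. If $x>k$ then $P(x,B_t)=1$. Hence $K$ is triangular, and only steps with $k=x$ contribute to $K(x,x)$. The trajectory visits $x$ an expected $1/p$ times before reaching $x-1$, so $K(x,x)=1-p$. Therefore $\theta=1-p<1$.

## 4 Exponential Convergence for Every Chain

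Call a strictly positive vector $\pi$ *excessive* if $\pi'P\le\pi'$. Such vectors always exist, since $\pi'=1_D'G$ is one. Consider the following two sharing schemes.

1. **Coalescing scheme.** Fix an excessive $\pi$. At each step, choose one of the occupied states of $D$ with probability proportional to $\pi$. Move all the particles there by one common transition.
2. **First-visit scheme.** Choose a state of $D$ that has not yet been visited, by any rule, and simulate a trajectory from it until absorption. Repeat until all states have been visited. Let $Z^x$ be the remainder of the trajectory that first visits $x$. In other words, particle $x$ waits at $x$ until a trajectory picks it up.

We measure the error by the Dirichlet form
$$\mathcal D(v)=\sum_{x\in D}\pi(x)\mathcal D_x(v)=\sum_{x\in D}\sum_{y\in S}c(x,y)\big(v(y)-v(x)\big)^2,\qquad c(x,y)=\pi(x)P(x,y).$$
It is positive definite by (6). For the first-visit scheme, $\pi$ is any excessive vector and appears only in the analysis.

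**Theorem 3** *Let $b=2d-1$ for the coalescing scheme and $b=4d-3$ for the first-visit scheme. For every chain, $\theta<b$. Hence (1) converges exponentially in mean square whenever $a\ge b$. Moreover,*
$$E\mathcal D(v_n)\le\psi(b)^n\,\mathcal D(v_0).$$

For example, $w=0$ and $m=2b$ reduce $E\mathcal D(v_n)$ by at least half in every iteration, on every chain. Almost sure exponential convergence follows from the Borel–Cantelli lemma.

The proof requires three lemmas.

**Lemma 4** *For the coalescing scheme, $V_z(\mathcal D)\le(2d-1)\pi(z)$ for each $z\in D$.*

**Proof:** Scale $\pi$ to have total mass $1$. Let $(\xi_k,\eta_k)$, $k\ge1$, be i.i.d. pairs with distribution $c$. Let $F_k:S\to S$ send $\xi_k$ to $\eta_k$ and fix all other states. Apply $F_1,F_2,\dots$ to the particles, and discard the stages at which $\xi_k$ is unoccupied. The result is the coalescing scheme.

After $k$ stages, the set of particles at $z$ is $A_k=F_1^{-1}\cdots F_k^{-1}\{z\}$. This set is independent of $\xi_{k+1}$. It has the same distribution as $C_k=F_k^{-1}\cdots F_1^{-1}\{z\}$. Hence
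$$V_z(\mathcal D)=\pi(z)\sum_{k\ge0}E\mathcal D(1_{C_k}).\tag{8}$$

The sets $C_k\subseteq D$ form a Markov chain, the voter model dual to the particles. From $C$, it gains one element with probability $c^+$ and loses one with probability $c^-$, where
$$c^+=\sum_{x\in D\setminus C}\ \sum_{y\in C}c(x,y),\qquad c^-=\sum_{x\in C}\ \sum_{y\in S\setminus C}c(x,y).$$
We have $c^++c^-=\mathcal D(1_C)$. Since $\pi$ is excessive,
$$c^--c^+=\sum_{y\in C}\big(\pi(y)-(\pi'P)(y)\big)\ge0.$$
Let $h(i)=i(2d-i)$. When $C_k=C$ has $i$ elements, the expected one-step change in $h(|C_k|)$ is
$$(2d-2i)(c^+-c^-)-(c^++c^-)\le-\mathcal D(1_C).$$
Since $h\ge0$ on $\{0,\dots,d\}$, the sum in (8) is at most $h(1)=2d-1$. ■

For the first-visit scheme we use the time-reversed matrix $P^*(y,x)=\pi(x)P(x,y)/\pi(y)$. It is substochastic because $\pi$ is excessive, and we write $P^*(y,0)$ for the missing mass in row $y$. It has the same spectral radius as $P$, and its Green function is $G^*(y,x)=\pi(x)G(x,y)/\pi(y)$.

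Put $H(x,y)=G(x,y)/\pi(y)$. The inequalities $G(x,y)\le G(y,y)$ and $G^*(y,x)\le G^*(x,x)$ give
$$H(x,y)\le\min\{H(x,x),H(y,y)\}.\tag{9}$$
Define
$$\alpha(x,y)=H(x,x)-H(y,x)\ge0,\qquad R(x,y)=\alpha(x,y)+\alpha(y,x),\qquad\kappa=\sum_{x\in D}P(x,0)G(x,x).$$
For a reversible chain, $R$ is effective resistance, and the next lemma is a version of Foster's theorem.

**Lemma 5** *We have $\kappa\ge1$ and $\sum_{x,y\in D}c(x,y)R(x,y)\le2d-1-\kappa$.*

**Proof:** Absorption is certain, so $\kappa\ge\sum_xG(1,x)P(x,0)=1$. The same argument for $P^*$ shows that $\kappa^*=\sum_yP^*(y,0)G(y,y)\ge1$. Direct summation gives
$$\sum_{x,y\in D}c(x,y)\alpha(x,y)=\operatorname{tr}\big((I-P)G\big)-\kappa=d-\kappa,$$
$$\sum_{x,y\in D}c(x,y)\alpha(y,x)=\operatorname{tr}\big((I-P^*)G\big)-\kappa^*.$$
It remains to show that the last trace is at most $d$.

Let $L=\operatorname{diag}(\pi)(I-P)$. Then $L'=\operatorname{diag}(\pi)(I-P^*)$, so the trace equals $\operatorname{tr}(L^{-1}L')$. For real $v\neq0$,
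$$2v'Lv=\mathcal D(v)+\sum_y\pi(y)P^*(y,0)v(y)^2>0.$$
Therefore $\bar v'Lv$ has positive real part for every complex $v\ne0$. If $L'v=\lambda Lv$, then $\lambda$ is the complex conjugate of $\bar v'Lv$ divided by $\bar v'Lv$. So all eigenvalues of $L^{-1}L'$ have modulus $1$, and its trace is at most $d$. (That $L^{-1}L'$ preserves the form defined by $L$ is observed in [5].) ■

**Lemma 6** *For the first-visit scheme, $V_z(\mathcal D)\le(4d-3)\pi(z)$ for each $z\in D$.*

**Proof:** For distinct $x,y\in D$, let $N_{xy}(z)$ be the expected number of steps at $z$ that move exactly one of the particles $x$ and $y$. We first show that
$$N_{xy}(z)\le2\pi(z)R(x,y).\tag{10}$$

Condition on the history up to the first time that one of the two particles is picked up. By symmetry, suppose that it is $x$. This particle travels without $y$ until the trajectory reaches $y$ or $0$. It reaches $y$ with probability $p=H(x,y)/H(y,y)$, and the two then travel together. Otherwise $y$ later makes a complete path without $x$. The conditional expectation of the count is therefore
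$$G_y(x,z)+(1-p)G(y,z).$$
Here $G_y(x,z)=G(x,z)-pG(y,z)$ is the Green function of the chain killed at $y$.

Note that $(1-p)H(y,y)=\alpha(y,x)$. By (9), the second term is at most $\pi(z)\alpha(y,x)\le\pi(z)R(x,y)$.

The first term vanishes if $z=y$. The restriction of $\pi$ to $D\setminus\{y\}$ is excessive for the killed chain, so (9) applies to that chain also. For $z\neq y$ it gives
$$\frac{G_y(x,z)}{\pi(z)}\le\frac{G_y(x,x)}{\pi(x)}=\alpha(x,y)+(1-p)H(y,x)\le\alpha(x,y)+\alpha(y,x).$$
This proves (10).

Finally, by (9), (10) and Lemma 5,
$$V_z(\mathcal D)=\sum_{\substack{x,y\in D\\x\ne y}}c(x,y)N_{xy}(z)+\sum_{x\in D}c(x,0)G(x,z)\le\pi(z)\big[2(2d-1-\kappa)+\kappa\big]\le(4d-3)\pi(z).$$
■

**Proof of Theorem 3:** By (7) and Lemma 4 or Lemma 6,
$$\mathcal T\mathcal D\le b\sum_z\pi(z)\Gamma_z.$$
Since $I-P$ is invertible, (6) shows that $\sum_z\pi(z)\Gamma_z(v)<\mathcal D(v)$ for all $v\ne0$. By compactness of the unit sphere, $\mathcal T\mathcal D\le s\mathcal D$ for some $s<b$. Now apply Proposition 1. ■

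**Remark 2** An excessive vector is sometimes available at no cost. If the column sums of $P$ are at most $1$, a constant vector will do. If $Z$ is an irreducible chain with known stationary distribution, stopped on hitting $0$, then the restriction of that distribution to $D$ will do. In general, $1_D'G$ is proportional to the stationary distribution of the chain restarted uniformly on absorption. That distribution can be sampled exactly from simulated transitions [14], but at additional cost. The first-visit scheme avoids this cost, and its bound is less than twice as large.

## 5 Lower Bounds

We now show that $2d-1$ cannot be reduced. A general nonanticipating coupling can correlate the transitions of particles at different states. We defeat this by giving the states very different time scales.

**Theorem 7** *Let $d\ge1$. The supremum, over chains with $d$ transient states, of the infimum of $\theta$ over nonanticipating couplings is $2d-1$.*

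*If $a<2d-1$, there is a chain on which $E\|v_n\|^2$ grows exponentially, for every nonanticipating coupling and every $u_0\neq\mu$.*

*If $a<d-1/2$, this remains true when the nonanticipating couplings used in each iteration may depend on the earlier iterations, the $m$ replications being conditionally independent.*

**Proof:** For small $\epsilon>0$, let
$$P(x,y)=\epsilon^{2x}\quad(y\in D,\ y\ne x),\qquad P(x,0)=\epsilon^{2x+1},$$
with the remaining mass at $x$. The probability of leaving $x$ in one step is at most $d\epsilon^{2x}$. We have $\mathcal D_x=\epsilon^{2x}q_x$, where
$$q_x(v)=\sum_{y\in D}\big(v(y)-v(x)\big)^2+\epsilon v(x)^2$$
is positive definite.

Fix a nonanticipating coupling and distinct $x,y\in D$. Let $\tau$ be the first time that the particles $x$ and $y$ occupy the same state of $S$. Define
$$N_{xy}(z)=E\sum_{t<\tau}\big[1(x\in B_t,\,W_t^x=z)+1(y\in B_t,\,W_t^y=z)\big].$$

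*The noise before meeting.* Condition on $\mathcal G_t$, where $t<\tau$. If a particle is selected at $z$, let $U$ be the resulting change in its value of $v$. Then
$$EU^2=\mathcal D_z(v),\qquad |U|\le\big(\epsilon^{-2z-1}\mathcal D_z(v)\big)^{1/2},\qquad E|U|\le\big(d\epsilon^{2z}\mathcal D_z(v)\big)^{1/2},$$
the last by the Cauchy–Schwarz inequality. Put $\delta=2d\epsilon^2+\sqrt{d\epsilon}$. It follows that $\Gamma_z=\operatorname{var}U\ge(1-\delta)\mathcal D_z$.

Suppose both particles are selected, at states $z<\tilde z$, with changes $U$ and $\tilde U$. Using the uniform bound for $U$ and the mean bound for $\tilde U$, we get
$$2|EU\tilde U|\le\sqrt{d\epsilon}\,(\mathcal D_z+\mathcal D_{\tilde z}),\qquad(EU-E\tilde U)^2\le2d\epsilon^2(\mathcal D_z+\mathcal D_{\tilde z}).$$
Thus $\operatorname{var}(U-\tilde U)\ge(1-\delta)(\mathcal D_z+\mathcal D_{\tilde z})$. Apply (5), and discard the steps from $\tau$ onward in the first of the following bounds:
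$$\begin{aligned}E\big((Mv)(x)-(Mv)(y)\big)^2&\ge(1-\delta)\sum_zN_{xy}(z)\,\epsilon^{2z}q_z(v),\\ E\big((Mv)(x)\big)^2&\ge(1-\delta)\sum_zG(x,z)\,\epsilon^{2z}q_z(v).\end{aligned}\tag{11}$$

*The time to meet.* Define $\phi$ on pairs of states as follows. It is $0$ if the states are equal, $1/\epsilon$ if exactly one of them is $0$, and $2/(1+\epsilon)$ otherwise. Thus $0\le\phi\le1/\epsilon$.

Suppose that before $\tau$ only one of the two particles is selected, at $z$. If the other is at $0$, the expected change in $\phi$ is $-\epsilon^{2z+1}/\epsilon=-\epsilon^{2z}$. If the other is in $D$, it is
$$-\epsilon^{2z}\frac2{1+\epsilon}+\epsilon^{2z+1}\Big(\frac1\epsilon-\frac2{1+\epsilon}\Big)=-\epsilon^{2z}.$$
Now suppose that both are selected, at $z<\tilde z$. The change in $\phi$ equals the sum of the two one-particle changes unless the particle at $\tilde z$ leaves its state. That event has probability at most $d\epsilon^{2z+2}$, and the discrepancy is at most $2/\epsilon$. So the expected change is at least $-(1+2d\epsilon)(\epsilon^{2z}+\epsilon^{2\tilde z})$.

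The function $\phi$ starts at $2/(1+\epsilon)$ and is $0$ at time $\tau$. Optional stopping gives
$$\sum_zN_{xy}(z)\,\epsilon^{2z}\ge\frac2{(1+\epsilon)(1+2d\epsilon)}.\tag{12}$$
Also $\sum_zG(x,z)\epsilon^{2z+1}=1$, because absorption is certain.

*Conclusion.* By (11), $\mathcal Tq_x\ge\sum_zJ(x,z)q_z$, where
$$J(x,z)=(1-\delta)\,\epsilon^{2z}\Big[\epsilon G(x,z)+\sum_{y\in D\setminus\{x\}}N_{xy}(z)\Big]\ge0.$$
By (12), every row sum of $J$ is at least
$$s_\epsilon=(1-\delta)\Big[1+\frac{2(d-1)}{(1+\epsilon)(1+2d\epsilon)}\Big].$$
This number does not depend on the coupling, and it tends to $2d-1$ as $\epsilon\to0$.

Iterating gives $\mathcal T^nq_x\ge s_\epsilon^n\min_zq_z$, so $\theta\ge s_\epsilon$. Together with Theorem 3, this proves the first claim. By (4),
$$\min_xEq_x(v_n)\ge\psi(s_\epsilon)^n\min_xq_x(v_0),$$
and the second claim follows on choosing $\epsilon$ with $s_\epsilon>a$.

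For the last claim, let $q=\sum_xq_x$. Let $\bar v$ be the average of $v$ over $D$, and put $Q=\sum_{y\in D}(v(y)-\bar v)^2$. Then $q(v)=(2d+\epsilon)Q+d\epsilon\bar v^2$, while
$$q_z(v)=Q+d\big(v(z)-\bar v\big)^2+\epsilon v(z)^2\ge Q+\frac{d\epsilon}{d+\epsilon}\,\bar v^2\ge\frac{q(v)}{2d+\epsilon}.$$
Hence $\mathcal Tq\ge\frac{d\,s_\epsilon}{2d+\epsilon}\,q$ for every nonanticipating coupling. This inequality involves a single form, so it can be applied conditionally on the earlier iterations. Its constant tends to $d-1/2$. ■

One might hope to do much better by making the $m$ replications dependent, for instance by stratifying their transitions. Definition 2 extends directly to $md$ particles, with $m$ of them starting at each state. The worst-case gain from this freedom is less than a factor of two.

**Theorem 8** *Let $d\ge2$, and fix $m$ and $w$ with $a<d$. There is a chain with the following property. If the iterations of (1) use i.i.d. draws from any nonanticipating coupling of all $md$ paths, then $E\|v_n\|^2$ is unbounded for some $u_0$.*

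**Proof:** Throughout, $\epsilon$ is small, and the constants in $O(\cdot)$ depend only on $d$ and $m$.

*The chain.* Identify $d+1$ with the absorbing state $0$. Put $c_j=\epsilon^{-j}$ for $0\le j<d$, $c_d=1$, and $\pi(x)=\epsilon^{-dx}$. Let
$$P(x,x-1)=c_{x-1}/\pi(x),\qquad P(x,x+1)=c_x/\pi(x),$$
with the remaining mass at $x$. Call these $2d$ transitions *arcs*. An arc $f$ has a starting state $z_f$ and a probability $p_f$. The $p_f$ are distinct positive integer powers of $\epsilon$.

Set $G(0,z)=G(d+1,z)=0$, and let $i_j=c_j\big(G(j+1,z)-G(j,z)\big)/\pi(z)$. The equation $(I-P)G=I$ says that $i_{x-1}-i_x=1(x=z)$ for $x\in D$. Also $\sum_{j=0}^di_j/c_j=0$. Since $c_0=c_d=1$ and the other $1/c_j$ are at most $\epsilon$, we obtain
$$c_j\,\big|G(j+1,z)-G(j,z)\big|=\big(\tfrac12+O(\epsilon)\big)\pi(z),\qquad0\le j\le d,\ z\in D.\tag{13}$$

*Reduction to an eigenvalue.* Let $\bar M=m^{-1}\sum_iM_i$. By the Perron–Frobenius theorem there are $\lambda\ge0$ and a nonzero positive semidefinite matrix $C$ with $E(\bar MC\bar M')=\lambda C$. If $v_0$ is random with $Ev_0v_0'=C$, then (2) gives $Ev_nv_n'=\psi(m\lambda)^nC$. Writing $C$ as a finite sum of rank-one matrices, we see that some deterministic $u_0$ has unbounded error if $m\lambda>a$. It therefore suffices to prove that
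$$m\lambda\ge d-O(\sqrt\epsilon).$$
We may assume that $m\lambda\le d$.

Define the seminorm $|\zeta|=(\zeta'C\zeta)^{1/2}$. Let $e_x$ be the unit vectors, with $e_0=e_{d+1}=0$, and put $b_j=e_{j+1}-e_j$ for $0\le j\le d$. For an arc $f$ ending at $y$, put $b_f=e_y-e_{z_f}$. Define
$$A=\sum_f\pi(z_f)p_f|b_f|^2=\sum_{j=0}^d\nu_jc_j|b_j|^2>0,$$
where $\nu_0=\nu_d=1$ and the other $\nu_j$ equal $2$.

Fix $j$. Give charge $+1$ to the particles that start at $j+1$, charge $-1$ to those that start at $j$, and charge $0$ to the rest. Let $k_t(z)$ be the total charge of the particles selected at $z$ in step $t$. Let $\zeta_t$ be the change, at that step, in the vector of total charges at the states of $D$. Then $|k_t(z)|\le m$, and $\zeta_t$ lies in the finite set $\mathcal N=\{-2m,\dots,2m\}^d$. Writing $E_t$ for expectation given $\mathcal G_t$, we have
$$E_t\zeta_t=\sum_fk_t(z_f)p_fb_f,\qquad m\bar M'b_j=\sum_t(\zeta_t-E_t\zeta_t).$$
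The conditional probability that $\zeta_t\ne0$ is at most $4m\epsilon$, so $|E_t\zeta_t|^2\le4m\epsilon\,E_t|\zeta_t|^2$. By orthogonality of martingale differences,
$$m^2\lambda|b_j|^2\ge(1-4m\epsilon)\,E\sum_t|\zeta_t|^2.$$

Suppose that, for some $\beta>0$ and all $j$ and $t$,
$$E_t|\zeta_t|^2\ge\beta\sum_f|k_t(z_f)|\,p_f|b_f|^2.\tag{14}$$
Since $E\sum_tk_t(z)=m\big(G(j+1,z)-G(j,z)\big)$, equation (13) then gives
$$m\lambda\,c_j|b_j|^2\ge\big(\tfrac12-O(\epsilon)\big)\beta A,\qquad0\le j\le d.\tag{15}$$
Multiplying by $\nu_j$ and summing yields $m\lambda\ge(d-O(\epsilon))\beta$. So it remains to prove (14) with $\beta=1-O(\sqrt\epsilon)$.

We use the following inequality twice. Let $\ell$ be a linear functional with integer coefficients, taken from a finite list that does not depend on $\epsilon$. Then $\ell(E_t\zeta_t)$ is a sum of distinct powers of $\epsilon$ with bounded integer coefficients. Its first nonzero term dominates, so
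$$E_t|\ell(\zeta_t)|\ge|\ell(E_t\zeta_t)|\ge(1-O(\epsilon))\sum_f|k_t(z_f)|\,p_f|\ell(b_f)|.\tag{16}$$

*A crude bound.* For each arc $f$ and each subset of $\mathcal N$ whose span does not contain $b_f$, fix an integer functional that vanishes on the subset but not at $b_f$. Let $\Lambda\ge1$ bound the absolute values of these finitely many functionals on $\mathcal N$, and put $\gamma=1/(4\Lambda\cdot\#\mathcal N)$.

Suppose that $k_t(z_f)\ne0$. Let $\mathcal N_f$ be the set of points at which $\zeta_t$ has conditional probability at least $\gamma p_f$. If $b_f$ were outside the span of $\mathcal N_f$, the corresponding functional would satisfy $E_t|\ell(\zeta_t)|\le p_f/4$, contradicting (16). So $b_f$ is a linear combination of points of $\mathcal N_f$. The coefficients can be taken to be $O(1)$, because $\mathcal N$ has only finitely many subsets.

Each point $\zeta\in\mathcal N_f$ satisfies $\gamma p_f|\zeta|^2\le E_t|\zeta_t|^2$. Hence $p_f|b_f|^2\le O(1)\,E_t|\zeta_t|^2$. Summing over $f$ proves (14) with a constant $\beta_0>0$ that depends only on $d$ and $m$.

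*The sharp bound.* By (15) with $\beta=\beta_0$, and since $m\lambda\le d$,
$$\beta_0A/(3d)\le c_j|b_j|^2\le A.$$
Therefore $|b_{j+1}|/|b_j|=O(\sqrt\epsilon)$ for $0\le j\le d-2$.

Every $\zeta\in\mathcal N$ can be written as $\sum_{i=0}^{d-1}\ell_i(\zeta)b_i$, where $\ell_i(\zeta)=\sum_{x>i}\zeta(x)$ is a bounded integer. The first nonzero term of this sum dominates, so
$$|\zeta|^2=\big(1+O(\sqrt\epsilon)\big)\sum_{i=0}^{d-1}\ell_i(\zeta)^2|b_i|^2.\tag{17}$$
Apply (17) to $\zeta_t$, use $\ell_i^2\ge|\ell_i|$, and apply (16) to each $\ell_i$. This gives
$$E_t|\zeta_t|^2\ge\big(1-O(\sqrt\epsilon)\big)\sum_f|k_t(z_f)|\,p_f\sum_{i=0}^{d-1}|\ell_i(b_f)|\,|b_i|^2.$$
Each $\ell_i(b_f)$ is $0$ or $\pm1$. So by (17), the inner sum is $(1+O(\sqrt\epsilon))|b_f|^2$. This is (14) with $\beta=1-O(\sqrt\epsilon)$. ■

## 6 Conclusions

For the cost-to-absorption estimators of [10], the joint distribution of the paths can decide whether the iteration converges. With independent paths, the required averaging is unbounded for every $d\ge2$. With the best nonanticipating coupling and i.i.d. replications, its worst-case value is $2d-1$. The first-visit scheme comes within a factor of two of this value, can be tuned from $d$ alone, and never has a larger threshold than independent paths.

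Several questions remain. Our lower bounds do not cover couplings that look ahead, such as those that generate whole paths and then match them. We do not know whether these can reduce the worst-case averaging to $o(d)$. For dependent replications, and for adaptively chosen couplings, Theorems 7 and 8 leave a gap of about a factor of two. The lower bounds also concern mean-square convergence only, and almost sure convergence may require less averaging. Finally, when $\mu$ is approximated in a low-dimensional space, as in [7, 13], it would be useful to know whether coupling can replace $d$ by the dimension of that space.

## References

[1] A. Berman and R. J. Plemmons. *Nonnegative Matrices in the Mathematical Sciences*. SIAM, Philadelphia, 1994.

[2] F. Castro, M. Sbert, and J. H. Halton. Efficient reuse of paths for random walk radiosity. *Computers & Graphics*, 32(1):65–81, 2008.

[3] D. Cheikhi and D. Russo. On the statistical benefits of temporal difference learning. arXiv:2301.13289, 2023.

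[4] R. Douc, P. E. Jacob, A. Lee, and D. Vats. Solving the Poisson equation using coupled Markov chains. arXiv:2206.05691, 2022.

[5] P. G. Doyle and J. Steiner. Commuting time geometry of ergodic Markov chains. arXiv:1107.2612, 2011.

[6] R. M. Foster. The average impedance of an electrical network. In *Contributions to Applied Mechanics (Reissner Anniversary Volume)*, pages 333–340. Edwards, Ann Arbor, 1949.

[7] E. Gobet and S. Maire. Sequential control variates for functionals of Markov processes. *SIAM Journal on Numerical Analysis*, 43(3):1256–1275, 2005.

[8] J. H. Halton. Sequential Monte Carlo. *Proceedings of the Cambridge Philosophical Society*, 58:57–78, 1962.

[9] S. G. Henderson and P. W. Glynn. Approximating martingales for variance reduction in Markov process simulation. *Mathematics of Operations Research*, 27:253–271, 2002.

[10] S. G. Henderson and B. Simon. Adaptive simulation using perfect control variates. *Journal of Applied Probability*, 41(3):859–876, 2004.

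[11] R. A. Holley and T. M. Liggett. Ergodic theorems for weakly interacting infinite systems and the voter model. *Annals of Probability*, 3(4):643–663, 1975.

[12] C. Kollman, K. Baggerly, D. Cox, and R. Picard. Adaptive importance sampling on discrete Markov chains. *Annals of Applied Probability*, 9(2):391–412, 1999.

[13] R. Munos. Geometric variance reduction in Markov chains: application to value function and gradient estimation. *Journal of Machine Learning Research*, 7:413–427, 2006.

[14] J. G. Propp and D. B. Wilson. How to get a perfectly random sample from a generic Markov chain and generate a random spanning tree of a directed graph. *Journal of Algorithms*, 27(2):170–217, 1998.

[15] S. P. Singh and R. S. Sutton. Reinforcement learning with replacing eligibility traces. *Machine Learning*, 22:123–158, 1996.
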